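\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Confirmation rate and tick size for PoS]{Confirmation Rate and Tick Size in\\ Transaction Fee Mechanisms for Proof-of-Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang and Yao showed that a burning second-price auction is user incentive compatible, miner incentive compatible and $c$-side contract proof for a proof-of-stake miner with a long-run utility. Their theorem needs bids on a coarse grid, bounded demand, and a small enough confirmation rate. We study arbitrary mechanisms in their model. For bids on a grid and bounded demand, we bound the rate that can be guaranteed at each demand level by an explicit recursion, and give a necessary condition on the tick size. A new mechanism, the burning ladder auction, attains these bounds at all levels simultaneously as the block size tends to infinity, provided the miner's share is at most $c/(c+2-\gamma)$, where $\gamma$ is the penalty on unconfirmed overbids. This range contains every share up to $1/3$. The auction works with zero block reward, with $\gamma=0$, and, for every $\gamma<1$, with finer ticks than were previously allowed. For an arbitrary share and block size, under the tick condition of Tang and Yao, a geometric revenue rule strictly raises their confirmation threshold. With continuous bids or unbounded demand, no mechanism with the three properties confirms any transaction.
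\end{abstract}

\maketitle

\textit{Key words}: Blockchain, proof of stake, transaction fee mechanism, long-run utility, side contract proofness, confirmation rate, tick size.

\section{Introduction}

A blockchain settles transactions in blocks of limited size. The space in each block is sold through a \emph{transaction fee mechanism} (TFM), in which the users bid and the miner of the block runs the sale. The miner is not a trusted auctioneer: it can leave out bids, add bids of its own, and strike private deals with users. A TFM is therefore asked to have three properties \cite{CS23,LSZ22,Rou21}.
\begin{itemize}[itemsep=3pt]
\item \emph{User incentive compatibility} (UIC): no user gains by deviating alone.
\item \emph{Miner incentive compatibility} (MIC): the miner does not gain by deviating alone.
\item \emph{Side contract proofness} ($c$-SCP): the miner and at most $c$ users do not gain by deviating together.
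\end{itemize}

Chung and Shi \cite{CS23} proved that, for finite blocks and arbitrary real bids, only the trivial mechanism has these properties. They recovered all three with the \emph{burning second-price auction}, in a model where an unconfirmed overbid costs a fraction $\gamma>0$ of its excess over the true value. Gafni and Yaish \cite{GY22} used discrete bids to obtain positive miner revenue with unlimited blocks, and Shi, Chung and Wu \cite{SCW23} studied approximate incentive compatibility. See \cite{CRS24,Gaf25,GY24,ZPW26} for later work on collusion and related notions. In all of these papers the miner maximizes its profit from a single block.

Under the \emph{Proof of Stake} (PoS) protocol, profit becomes stake, and stake wins further blocks. Tang and Yao \cite{TY23} computed the resulting long-run utility of a miner, and found that it jumps at the honest revenue. Their main theorem \cite[Theorem 4.2]{TY23} concerns an auction $\texttt{BSP}(\theta)$ which includes $B$ bids and confirms $\lfloor\theta k/c\rfloor$ of the top $k<B$. Let $\pi\in(0,1)$ be the miner's initial share and $R$ the block reward. Suppose that bids are multiples of a tick $\Delta$, and that the honest bids ranked $k+1,\dots,B$ sum to at most $\kappa$. The theorem states that $\texttt{BSP}(\theta)$ has the three properties if
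\begin{equation}\label{eq:TY}
\gamma\Delta>(1-\pi)R
\quad\text{and}\quad
\theta\le\overline\theta:=\min\left(\frac{\pi R}{(1-\pi)\kappa},\ \frac{\gamma\Delta-(1-\pi)R}{(1-\pi)\kappa+\Delta}\right).
\end{equation}
To our knowledge this is the best result available for the long-run utility. It is a sufficient condition for one auction, and it gives nothing if $R=0$ or $\gamma\Delta\le(1-\pi)R$.

The objective of this paper is to find what the best mechanism can do in the same model. Our results are as follows.
\begin{itemize}[itemsep=3pt]
\item \emph{The optimal rate and tick} (Theorem \ref{thm:main}). Suppose that bids are multiples of $\Delta$ and that the $B$-th highest value is at most $m\Delta$. Let $\pi\le c/(c+2-\gamma)$. As $B\to\infty$, the largest fraction of the block that can be confirmed whenever $B$ users have value at least $j\Delta$ converges to an explicit number $x_j$, if $j=m$ or
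\[
\big(\gamma+(1-\gamma)x_{j+1}\big)\Delta>(1-\pi)R.
\]
Otherwise it converges to zero. One auction attains these limits for all $j$ at once. We also obtain the limiting optimal welfare ratio. The upper bounds hold for every $\pi$ and $B$.
\item \emph{A larger threshold for every share and block size} (Theorem \ref{thm:geo}). Under the tick condition in \eqref{eq:TY}, a change of the revenue rule replaces $\overline\theta$ by a strictly larger $\theta^*$. The new threshold stays away from zero at both ends of the range of $R$.
\item \emph{Necessity of the assumptions} (Proposition \ref{prop:imp}). Without the grid, or without a bound on demand, only the trivial mechanism has the three properties. For the long-run utility, failure without the grid was known for $\texttt{BSP}(\theta)$ \cite[Proposition 3.3]{TY23}.
\end{itemize}
It is the smallest miner's share that matters, so the restriction on $\pi$ in the first result holds in any system with at least three miners. For larger $\pi$ we do not determine the exact optimum.

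Several ingredients come from earlier work. Our impossibility proofs use two arguments of Chung and Shi \cite{CS23}: bounding the revenue by changing one bid at a time, and letting a crowded-out user take the place of a confirmed bid. Quantitative and discrete versions for a myopic miner appear in \cite{GY22,SCW23}. Random confirmation as a defense against collusion is also from \cite{CS23}, and the use of a tick is from \cite{GY22,TY23}. The idea of offsetting the colluders' gain by the downward jump of the miner's utility is due to Tang and Yao. Supply that increases with the price is a known device in uniform-price auctions \cite{LP05}.

Section \ref{sc2} describes the model. Section \ref{sc3} defines the three properties and proves the necessity of the assumptions. Section \ref{sc4} introduces the two auctions, and states and proves the two theorems. Section \ref{sc5} lists what remains open.

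\section{Fee mechanism, deviations and utility}\label{sc2}

Each user has one transaction, with a nonnegative value. A \emph{profile} $v$ is a finite list of users with their values. We write $v_1\ge v_2\ge\cdots$ for the ranked values, padded with zeros. A \emph{block} is an ordered list of at most $B$ bids. A mechanism consists of four rules, each of which may be randomized.
\begin{itemize}[itemsep=3pt]
\item The \emph{inclusion rule} forms a block from the submitted bids.
\item The \emph{confirmation rule} decides which bids of the block are settled.
\item The \emph{payment rule} charges a confirmed bid $b$ an amount in $[0,b]$. Other bids pay nothing.
\item The \emph{revenue rule} gives the miner a nonnegative amount, at most the total payment. The remainder is burnt.
\end{itemize}
The miner runs the first rule. The blockchain runs the other three, which see only the ordered list of amounts in the block.

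\subsection{Deviations and utilities}

A strategic user may misreport or withhold its bid, and may add fake bids, whose true value is $0$. A strategic miner may add fake bids and form any block from the available bids. A coalition may do all of these, after seeing the other bids. Users outside the coalition matter only through their bids, so we identify their values with their bids.

Fix $\gamma\in[0,1]$. The \emph{utility of a bid} with amount $b$, true value $w$ and payment $p$ is
\[
\mathbb E\left[(w-p)1_{\{\text{confirmed}\}}-\gamma(b-w)^+1_{\{\text{unconfirmed}\}}\right].
\]
A user's utility is the sum of the utilities of its bids. The miner's \emph{return} $\mathcal R$ is its expected revenue plus the utilities of its own fake bids. For $\gamma>0$ this is \cite[Definition 2.1]{TY23}. We also allow $\gamma=0$, in which case unconfirmed bids are free.

\subsection{The miner's long-run utility}

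Let $\mu(v)$ be the expected revenue under honest play at $v$, let $R\ge0$ be the block reward, and put $G(v):=\mu(v)+R$. Suppose that a miner with initial share $\pi\in(0,1)$ earns $\mathcal R+R$ per block, that the other miners earn $G(v)$ per block, and that blocks are assigned in proportion to stake. Theorem 2.2 of \cite{TY23} gives the long-run growth rate of the miner's expected stake as
\begin{equation}\label{eq:Um}
\mathcal U(\mathcal R)=
\begin{cases}
\mathcal R+R&\text{if }\mathcal R>\mu(v),\\
\pi G(v)&\text{if }\mathcal R=\mu(v),\\
0&\text{if }\mathcal R<\mu(v).
\end{cases}
\end{equation}
Following \cite{TY23}, we take \eqref{eq:Um} as the miner's utility. The utility of a coalition is $\mathcal U(\mathcal R)$ plus the utilities of its users.

We keep two conventions that are implicit in the proofs of \cite{TY23}. Side payments do not enter $\mathcal R$. Also, a deviation involving the miner is a definite choice of bids and of a block. A lottery over such deviations is valued by averaging their utilities, rather than by applying $\mathcal U$ to the average return.

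\section{Incentive compatibility under the long-run utility}\label{sc3}

\begin{definition}
Let $c\ge1$ be an integer. At a profile $v$, a mechanism is
\begin{itemize}[itemsep=3pt]
\item UIC if no user can raise its utility by deviating while the miner is honest;
\item MIC if the miner cannot raise its utility by deviating;
\item $c$-SCP if no coalition of the miner and between $1$ and $c$ users can raise its utility by deviating.
\end{itemize}
It is incentive compatible at $v$ if it has all three properties there.
\end{definition}

The upward jump in \eqref{eq:Um} limits the revenue of any such mechanism.

\begin{lemma}\label{lem:step}
Let a mechanism be incentive compatible at $v$ and at $v'$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Every block that honest play at $v$ produces with positive probability has expected revenue $\mu(v)$.
\item Suppose that $v'$ is obtained from $v$ by raising one user's value by $\delta>0$, and let $x'$ be the confirmation probability of that user at $v'$. If $G(v')>G(v)$, then
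\[
(1-\pi)G(v')<\big(\gamma+(1-\gamma)x'\big)\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By MIC, none of these finitely many blocks has expected revenue above $\mu(v)$, and their average is $\mu(v)$.

(ii) Let $u$ and $u'$ be the user's honest utilities at $v$ and $v'$. At $v'$ the user could bid its lower value, so UIC gives $u'\ge u$. At $v$, let the user overbid by $\delta$ and let the miner run the inclusion rule. By (i) applied to $v'$, each resulting block gives the miner utility $G(v')$. The user's average utility is $u'-x'\delta-\gamma(1-x')\delta$. Hence $1$-SCP gives
\[
G(v')+u'-\big(\gamma+(1-\gamma)x'\big)\delta\le\pi G(v)+u<\pi G(v')+u'.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:imp}
Let values and bids range over a set $D$, which is either a real interval $[0,V)$ with $0<V\le\infty$, or the whole grid $\{0,\Delta,2\Delta,\dots\}$. A mechanism that is incentive compatible at every profile with values in $D$ confirms no bid under honest play.
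\end{proposition}

\begin{proof}
If all values are zero then $G=R$. Any profile is reached from such a profile by raising one value at a time by at most $\delta$. Here $\delta=\Delta$ on the grid, and $\delta>0$ is arbitrary on the interval. By Lemma \ref{lem:step}(ii), $G(v)\le\max(R,\delta/(1-\pi))$ for every $v$. So $G$ is bounded on the grid, and $\mu\equiv0$ on the interval.

Suppose that honest play produces, with positive probability, a block $\beta$ in which a bid $w$ is confirmed with probability $x>0$. Consider the profile made of the amounts in $\beta$ and $n$ users of value $w'>w$. One of these $n$ users has honest utility at most $w'B/n$. Let this user bid $w$, and let the miner form $\beta$ with the user in the position of that bid. The user gains at least $x(w'-w)-w'B/n$.

On the interval the miner's return is still zero, so $1$-SCP fails for large $n$. On the grid the miner loses at most $\pi\sup G$, so $1$-SCP fails if we take $w'$ large and then $n$ large.
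\end{proof}

\section{Burning auctions with minimum tick}\label{sc4}

In view of Proposition \ref{prop:imp}, we need both a grid and a bound on demand.

\begin{assump}\label{as}
There are $\Delta>0$ and an integer $m\ge1$ such that:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item all values and bids lie in $\{0,\Delta,2\Delta,\dots\}$;
\item the profile is admissible, meaning that $v_B\le m\Delta$.
\end{enumerate}
\end{assump}

From now on, ``incentive compatible'' means incentive compatible at every admissible profile. Strategic bids and the top $B-1$ values are not bounded.

Call a profile \emph{capped} if all its values are at most $m\Delta$. To compare with the condition $\sum_{i=k+1}^Bv_i\le\kappa$ of \cite{TY23}, take
\begin{equation}\label{eq:m}
m=\left\lfloor\frac{\kappa}{(B-k)\Delta}\right\rfloor.
\end{equation}
Every capped profile satisfies that condition, and every profile satisfying it is admissible. Our upper bounds use only capped profiles, while our auctions work at all admissible ones. So the results also hold on exactly the set of profiles considered in \cite{TY23}.

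In the next two definitions and in all proofs, money is measured in ticks, so that $\Delta=1$. The ranked amounts of a block are $b_1\ge\dots\ge b_B$. An empty slot counts as a zero, is ranked last, and is never confirmed.

\begin{definition}[Geometric auction]\label{def:geo}
Let $\gamma>(1-\pi)R$ and $1\le N\le B-1$. Put $G_0=R$ and $G_s=\pi G_{s-1}+\gamma$ for $s\ge1$. The auction $\texttt{GEO}(N)$ includes the $B$ highest bids. It confirms the bids in $N$ slots drawn uniformly from the top $B-1$, and each of them pays $s:=b_B$. The miner receives $G_s-R$.
\end{definition}

Here $G_s$ is strictly increasing and concave in $s$. Also $G_s-R\le\gamma s\le Ns$, so the payments cover the revenue. This is a burning second-price auction with one price-setting bid and a new revenue rule.

The second auction raises the supply and the confirmation probability together with the price. A \emph{ladder} with \emph{reserve} $r\in\{0,\dots,m\}$ has rungs $s=0,\dots,L$, where $L<B$. They carry prices, probabilities and incomes
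\[
r=p_0\le\dots\le p_L=m,\qquad 0<q_0\le\dots\le q_L\le1,\qquad R=G_0<\dots<G_L.
\]
The \emph{level} of a rung is $\ell_0:=r$ and $\ell_s:=\lfloor p_{s-1}\rfloor+1$, and we require $p_s\le\ell_s\le m$. Thus the levels are nondecreasing and $\ell_s-1\le p_s\le\ell_s$. Prices need not be whole ticks. Put $K:=B-L$.

\begin{definition}[Burning ladder auction]\label{def:lad}
The state of a block is the largest $s\in\{1,\dots,L\}$ with $b_{K+s}\ge\ell_s$, or $0$ if there is none.
\begin{itemize}[itemsep=3pt]
\item Inclusion rule: Include the $B$ bids with the largest $\min(b,m+1)$, breaking ties uniformly at random.
\item Confirmation rule: In state $s$, an included bid $b$ is eligible if $b\ge\max(b_{K+s},\ell_s)$. An eligible bid is assigned the rung $t$ that maximizes $q_t(b-p_t)$ subject to $t\ge s$ and $\ell_t\le b$, the largest one in case of a tie. It is confirmed with probability $q_t$. Other bids are unconfirmed.
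\item Payment rule: A confirmed bid assigned to rung $t$ pays $p_t$.
\item Revenue rule: In state $s$ the miner receives $G_s-R$.
\end{itemize}
\end{definition}

The confirmations are drawn by systematic sampling \cite{Mad49}. Lay half-open intervals end to end, one for each eligible bid, with lengths equal to the assigned probabilities. Confirm the bids whose intervals meet $W+\mathbb Z$, where $W$ is uniform on $[0,1)$. Each bid is confirmed with the right probability, and the number confirmed is at least the integer part of the total length. For the ladders we use, we will check that the payments always cover the revenue.

Let $T(v)$ be the expected number of confirmed bids under honest play. For $0\le j\le m$, let $\mathcal V_j$ be the set of admissible profiles having at least $B$ users of value at least $j\Delta$. The \emph{confirmation rate at level $j$} and the \emph{welfare ratio} of a mechanism are
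\[
\rho_j:=\inf_{v\in\mathcal V_j}\frac{T(v)}B,
\qquad
\omega:=\inf_{v\text{ admissible},\ v_1>0}\frac{\mathbb E[\text{total value confirmed at }v]}{v_1+\dots+v_B}.
\]
For $\texttt{BSP}(\theta)$, every $\rho_j$ equals $\lfloor\theta k/c\rfloor/B$. Put $a:=\pi/(c(1-\pi))$, and define backwards from $x_m=1$
\begin{equation}\label{eq:x}
g_l:=\gamma+(1-\gamma)x_l,\qquad
x_j:=\min\left(1,\ \min_{j<l\le m}\frac{a\,g_l}{l-j}\right).
\end{equation}
Comparing the minima term by term gives $0<x_0\le\dots\le x_m$. Call level $j$ \emph{feasible} if
\begin{equation}\label{eq:feas}
j=m\qquad\text{or}\qquad g_{j+1}\Delta>(1-\pi)R.
\end{equation}
Every level above a feasible level is feasible. Let $x_j^*:=x_j$ if $j$ is feasible, and $x_j^*:=0$ otherwise.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, with $0<\pi<1$, $R\ge0$ and $0\le\gamma\le1$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
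\item For every $B$, every incentive compatible mechanism satisfies
\[
\rho_j\le\max\left(x_j^*,\frac cB\right)\quad(0\le j\le m),\qquad
\omega\le\max\left(x_1^*,\frac{cm}B\right).
\]
\item Suppose that $\pi\le c/(c+2-\gamma)$, and let $r$ be a feasible level. There is a constant $C$, independent of $B$, such that for all large $B$ some burning ladder auction with reserve $r$ is incentive compatible and satisfies
\[
\rho_j\ge x_j-C/\sqrt B\qquad\text{for all }r\le j\le m.
\]
If $r=1$, it also satisfies $\omega\ge x_1-C/\sqrt B$.
\end{enumerate}
Hence, for $\pi\le c/(c+2-\gamma)$, the optimal values of $\rho_j$ and $\omega$ converge to $x_j^*$ and $x_1^*$ as $B\to\infty$ with the other parameters fixed.
\end{theorem}

\begin{theorem}\label{thm:geo}
Let Assumption \ref{as} hold, with $0<\pi<1$, $B\ge2$ and $\gamma\Delta>(1-\pi)R$. Put
\[
\theta^*:=\frac{\pi}{m\Delta}\left(\pi^mR+\frac{1-\pi^m}{1-\pi}\,\gamma\Delta\right).
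\]
Then $\texttt{GEO}(N)$ is incentive compatible for every integer $1\le N\le(B-1)\min(1,\theta^*/c)$. If $m$ is given by \eqref{eq:m}, then
\[
\theta^*>\overline\theta\qquad\text{and}\qquad\theta^*\ge(B-k)(1-\pi^m)\,\overline\theta.
\]
\end{theorem}

In particular, $N$ may be taken to be at least the number of bids that $\texttt{BSP}(\theta)$ confirms under \eqref{eq:TY}, whenever that number is positive. If \eqref{eq:m} gives $m=0$, the proof shows that $\texttt{GEO}(B-1)$ is incentive compatible.

We comment on the theorems before proving them. First, the recursion \eqref{eq:x} balances the two jumps of the miner's utility. When many users have value $l$ ticks, the upward jump keeps the miner's income below $g_l/(1-\pi)$. The downward jump then costs a cheating miner at most $\pi g_l/(1-\pi)$. This must cover the gain $c\,x_j(l-j)$ of $c$ users who pose as bidders at level $j$.

Second, $x_j$ depends on $j$ and $m$ only through $d=m-j$, and it behaves as follows.
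\begin{itemize}[itemsep=3pt]
\item If $\gamma=1$, then $x_{m-d}=\min(1,a/d)$ for $d\ge1$.
\item If $\gamma=0$ and $a\le1/2$, then $x_{m-d}=a^d$. This follows by induction from $na^{n-1}\le1$.
\item If $\gamma>0$, then $x_{m-d}\sim a\gamma/d$ as $d\to\infty$. Indeed, $\min(1,a\gamma/d)\le x_{m-d}\le a/d$. Hence $x_{m-d}\le a(\gamma+a/n)/(d-n)$ for $0<n<d$, and we take $n=\lceil\sqrt d\,\rceil$.
\end{itemize}
Since $g_1>\gamma$ when $\gamma<1$, condition \eqref{eq:feas} is then strictly weaker than the tick condition in \eqref{eq:TY}. Also $\theta^*/c\sim a\gamma/m$ as $m\to\infty$. So for every share $\pi$, under that tick condition, the geometric auction has the optimal $\rho_0$ up to a factor tending to $1$ as $B\to\infty$ and then $m\to\infty$.

Third, by \eqref{eq:Um}, the gain from any fixed deviation is nonincreasing in $\pi$. A mechanism is therefore incentive compatible for all miners exactly when it is so for the smallest one. With three or more miners the smallest share is at most $1/3\le c/(c+2-\gamma)$, and Theorem \ref{thm:main}(ii) applies.

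As an example, take $c=1$, $\pi=1/4$, $\gamma=1/2$, $k=B-1$ and $\kappa=3\Delta$, so that $m=3$. The limiting rates as $B\to\infty$ are shown below.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|cccc}
 & block reward & $\rho_0$ & $\rho_1$ & $\rho_2$ & $\rho_3$\\ \hline
$\texttt{BSP}(\overline\theta)$ at its best $R$ & $R=9\Delta/20$ & $1/20$ & $1/20$ & $1/20$ & $1/20$\\
Burning ladder auction & any $0\le R<7\Delta/9$ & $1/9$ & $1/6$ & $1/3$ & $1$
\end{tabular}
\end{center}
No rate in the second row can be increased. For $R\ge7\Delta/9$, no incentive compatible mechanism has a positive limiting $\rho_0$.

\medskip

The proofs are divided into five lemmas. The first gives the upper bound. The second is a criterion for MIC and $c$-SCP that serves both auctions. The last three construct the ladder and verify its incentives. Recall that $\Delta=1$ in the proofs.

\subsection{The upper bound}

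\begin{lemma}[Upper bound]\label{lem:upper}
Let a mechanism be incentive compatible at all capped profiles, and suppose that $T(v)\ge c$ for every capped $v\in\mathcal V_j$. Then $j$ is feasible, and $T(v)\le x_jB$ whenever all values in $v$ equal $j$.
\end{lemma}

\begin{proof}
The case $j=m$ is trivial, so let $j<m$. The hypothesis gives $B\ge c$. For $j\le i\le m$, let $c\,\xi_i$ be the largest total confirmation probability of at most $c$ positions in a block whose amounts all lie in $\{j,\dots,i\}$. Then $\xi_i\le1$. In a block with all amounts equal to $j$, the expected number confirmed is at most $B\xi_j$. So it suffices to show that $\xi_j\le x_j$ and that $j$ is feasible.

Fix $l\in\{j+1,\dots,m\}$, and take $n\ge B+c$ so large that $\eta:=cmB/n<1/B$. Let $P$ be a profile with $n$ users of value $l$ and $B+1$ users of each value $j,\dots,l-1$.

\smallskip
Step 1: The undershoot. Consider the $c$ users of value $l$ who are least likely to be confirmed at $P$. Their honest utilities sum to at most $\eta$. With these users the miner can reproduce any block with amounts in $\{j,\dots,l\}$: the colluders bid the amounts in any chosen set of at most $c$ positions, and other users fill the remaining positions. No colluder overbids, and a colluder whose amount is at most $i$ obtains at least $l-i$ when confirmed. The miner loses at most $\pi G(P)$. Thus $c$-SCP gives
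\begin{equation}\label{eq:down}
c\,(l-i)\,\xi_i\le\pi G(P)+\eta\qquad(j\le i<l).
\end{equation}

Step 2: The revenue must rise. Put $Q_0=P$. To obtain $Q_{t+1}$ from $Q_t$, take a user of value $l$ who is least likely to be confirmed at $Q_t$, and lower its value to $l-1$. Stop at $Q:=Q_{n-c+1}$, which has $c-1$ users of value $l$. We claim that $G(Q)<G(P)$.

Since $T(Q)\ge c$, the expected number of confirmed bids below $l$ at $Q$ is at least $1$. So some block produced at $Q$ confirms a particular bid below $l$ with probability at least $1/B$. By Lemma \ref{lem:step}(i), its expected revenue is $\mu(Q)$. At $P$, reproduce this block with one colluder in that position. The colluder gains at least $1/B-\eta>0$. If $G(Q)\ge G(P)$, the miner loses nothing, which contradicts $1$-SCP. This proves the claim.

\smallskip
Step 3: The overshoot. Let $t$ be the largest index with $G(Q_t)\ge G(P)$. By Step 2, $t\le n-c$ and $G(Q_{t+1})<G(Q_t)$. The profile $Q_t$ has at least $c$ users of value $l$, and any $c$ of them have total confirmation probability at most $c\,\xi_l$. So the user whose value is lowered next is confirmed at $Q_t$ with probability at most $\xi_l$. Lemma \ref{lem:step}(ii) gives
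\begin{equation}\label{eq:up}
(1-\pi)R\le(1-\pi)G(P)\le(1-\pi)G(Q_t)<\gamma+(1-\gamma)\xi_l.
\end{equation}

Combining \eqref{eq:down} with \eqref{eq:up} and letting $n\to\infty$, we get
\[
\xi_i\le\frac{a\,(\gamma+(1-\gamma)\xi_l)}{l-i}\qquad(j\le i<l\le m).
\]
Backward induction gives $\xi_i\le x_i$ for all $i\ge j$. Then \eqref{eq:up} with $l=j+1$ shows that $j$ is feasible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If some capped $v\in\mathcal V_j$ has $T(v)<c$, then $\rho_j<c/B$. When $j=1$, the same profile gives $\omega<cm/B$. Otherwise Lemma \ref{lem:upper} applies, and $x_j^*=x_j$. A profile of $B+1$ users of value $j$ then gives $\rho_j\le x_j$, and also $\omega\le x_1$ when $j=1$.
\end{proof}

\subsection{A criterion for MIC and $c$-SCP}

\begin{lemma}[Criterion]\label{lem:crit}
Suppose that a mechanism assigns each block a state $s\in\{0,1,\dots\}$ and pays the miner $G_s-R$, where $G_0=R$. Suppose there are numbers $\lambda_s$ and functions $U_s\ge0$, nonincreasing in $s$ and with $U_s(0)=0$, such that the following hold.
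\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item In a block of state $s$, a bid of true value $w$ has utility at most $U_s(w)$, whatever its amount.
\item Honest play at $v$ yields a nonrandom state $\sigma(v)$. If $v$ is admissible, it gives each user of value $w$ the utility $U_{\sigma(v)}(w)$.
\item If a deviation at $v$ yields a state $s'>s=\sigma(v)$, then the block contains a set of overbids or fake bids with total utility at most $-(\lambda_{s+1}+\dots+\lambda_{s'})$.
\item $G_{s-1}<G_s\le\pi G_{s-1}+\lambda_s$ for every state $s\ge1$.
\item $c\,(U_0(w)-U_s(w))\le\pi G_s$ for all $w$, whenever $s=\sigma(v)\ge1$ for an admissible $v$.
\end{enumerate}
Then the mechanism is MIC at every profile and $c$-SCP at every admissible profile.
\end{lemma}

\begin{proof}
Let a deviation move the state from $s=\sigma(v)$ to $s'$. Let $-F\le0$ be the total utility of the miner's fake bids, so that $\mathcal R=G_{s'}-R-F$. Let $A$ be the change in the total utility of the colluding users. For MIC there are no such users and $A=0$, so admissibility is not needed.

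Fake bids and excluded bids have nonpositive utility. By (a) and (b), a colluder of value $w$ therefore gains at most $U_{s'}(w)-U_s(w)$.

\smallskip
Case 1: $s'<s$. The return falls, so the miner loses $\pi G_s$. By (e), $A\le\pi G_s$.

\smallskip
Case 2: $s'\ge s$ and $\mathcal R\le G_s-R$. The miner does not gain, and $A\le0$.

\smallskip
Case 3: $\mathcal R>G_s-R$. Then $s'>s$. Put $\Lambda:=\lambda_{s+1}+\dots+\lambda_{s'}$. The bids in (c) belong to the coalition. Each of its other real bids earns at most the honest utility of its owner, and honest utilities are nonnegative. Hence $A-F\le-\Lambda$. By (d),
\[
G_{s'}-\pi G_s=(G_{s+1}-\pi G_s)+\sum_{t=s+2}^{s'}(G_t-G_{t-1})\le\Lambda.
\]
So the coalition's gain, $G_{s'}-F-\pi G_s+A$, is at most $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Put $q=N/(B-1)$. For UIC, fix a user of value $w$, and let $z$ be the $(B-1)$-th highest bid of the other users. Whenever the user's real bid is in one of the top $B-1$ slots, the price is at least $z$. So no strategy earns more than $q(w-z)^+$, which is what the truthful bid earns.

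Now apply Lemma \ref{lem:crit} with state $b_B$, $U_s(w)=q(w-s)^+$ and $\lambda_s=\gamma$. Conditions (a), (b) and (d) follow from Definition \ref{def:geo}. For (c), at most $B-1$ users have value above $s=v_B$, while a block of state $s'>s$ holds $B$ bids of at least $s'$. One of them has true value at most $s$. Whether or not it is confirmed, its utility is at most $-\gamma(s'-s)$. For (e), note that $\theta^*=\pi G_m/m$. Since $G_s$ is concave and $G_0\ge0$, for $1\le s\le m$ we have
\[
c\,(U_0(w)-U_s(w))\le cqs\le\pi G_m\,s/m\le\pi G_s.
\]

It remains to compare $\theta^*$ with $\theta:=\overline\theta$. As $\theta^*>0$, we may assume $\theta>0$. The two bounds in \eqref{eq:TY} can be written as
\[
(1-\pi)\theta\kappa\le\pi R,\qquad\theta+(1-\pi)(R+\theta\kappa)\le\gamma.
\]
Put $H_s=R+\theta s$, and note that $m\le(B-k)m\le\kappa$. The second bound gives
\[
H_s-\pi H_{s-1}=\theta+(1-\pi)H_{s-1}<\gamma\qquad(1\le s\le m),
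\]
so $H_m<G_m$. The first bound then gives $\theta m\le\pi H_m<\pi G_m=\theta^*m$. The two bounds also give $\theta\kappa\le\pi(R+\theta\kappa)\le\pi\gamma/(1-\pi)$. Therefore
\[
\theta^*m\ge(1-\pi^m)\frac{\pi\gamma}{1-\pi}\ge(1-\pi^m)(B-k)m\,\theta.\qedhere
\]
\end{proof}

\subsection{The optimal ladder}

Assume now that $\pi\le c/(c+2-\gamma)$, which is equivalent to
\begin{equation}\label{eq:a}
a(2-\gamma)\le1.
\end{equation}
In particular $a\le1$, so the truncation at $1$ in \eqref{eq:x} has no effect. Fix a feasible level $r$ and $\varepsilon\in(0,1)$. We run the recursion with some slack:
\[
y_m:=1,\qquad e_l:=\gamma+(1-\gamma)y_l,\qquad y_j:=(1-\varepsilon)\min_{j<l\le m}\frac{a\,e_l}{l-j}.
\]
Then $0<y_0\le\dots\le y_m$ and $y_0\le a$. Backward induction gives
\begin{equation}\label{eq:yx}
y_j\ge(1-\varepsilon)^{m-j}x_j,\qquad e_j\ge(1-\varepsilon)^{m-j}g_j.
\end{equation}
If $r<m$, we take $\varepsilon$ so small that $(1-\pi)R<e_{r+1}$. This is possible because $r$ is feasible.

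For integers $w\ge0$, let $Y(w):=\max_{r\le j\le m}y_j(w-j)^+$. This function is nondecreasing, $Y(r)=0$, and
\begin{equation}\label{eq:Y}
Y(l)\le(1-\varepsilon)a\,e_l,\qquad Y(l)\le Y(l-1)+y_{l-1}\qquad(r<l\le m).
\end{equation}

The ladder will contain the offer ``probability $y_l$ at price $l$'' for each $l\ge r$. It cannot always move directly from one such offer to the next, because the miner's income may still be too low to deter a price cut. So we insert intermediate rungs. They leave a user of value $l$ a surplus $u_s$, which shrinks as the miner's income grows.

Start with $\ell_0=r$, $h_0=(1-\pi)R$, $u_0=0$ and $q_0=y_r$. Given rung $s-1$, stop with $L=s-1$ if $u_{s-1}=0$ and $\ell_{s-1}=m$. Otherwise put $l=\ell_s:=\ell_{s-1}+1_{\{u_{s-1}=0\}}$ and
\begin{equation}\label{eq:rung}
\begin{gathered}
h_s:=h_{s-1}+(1-\pi)\min(\varepsilon e_l,\ e_l-h_{s-1}),\\
u_s:=(Y(l)-ah_s)^+,\qquad q_s:=\max(y_{l-1},\ y_l-u_s).
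\end{gathered}
\end{equation}
For every rung, set
\[
p_s:=\ell_s-\frac{u_s}{q_s},\qquad G_s:=\frac{h_s}{1-\pi},\qquad\lambda_s:=\gamma+(1-\gamma)q_s-u_s,
\]
and let $U_s(w):=\max_{s\le t\le L}q_t(w-p_t)^+$.

\begin{lemma}[The ladder]\label{lem:ladder}
The construction stops with $L\le m+m/((1-\pi)\varepsilon)$, and gives a ladder for every $B>L$. The last rung of each level $l\in\{r,\dots,m\}$ has probability $y_l$ and price $l$. Within each level, $\lambda_s$ is nondecreasing. Moreover, for $1\le s\le L$:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $G_{s-1}<G_s\le\pi G_{s-1}+\lambda_s$;
\item $c\,(U_0(w)-U_s(w))\le\pi G_s$ for all integers $w\ge0$;
\item $q_sp_s\ge(1-\pi)y_rG_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=m$ then $L=0$ and there is nothing to prove. Let $r<m$ and $s\ge1$, and write $l=\ell_s$. Since $h_0<e_{r+1}$ and $e_l$ is nondecreasing in $l$, induction gives
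\[
0\le h_{s-1}<h_s<e_l\le1.
\]
If $u_s>0$, then $h_{s-1}<h_s<(1-\varepsilon)e_l$ by \eqref{eq:Y}, so $h_s-h_{s-1}=(1-\pi)\varepsilon e_l$. Each level therefore has at most $1/((1-\pi)\varepsilon)$ rungs with $u_s>0$. It ends with one rung with $u_s=0$, $q_s=y_l$ and $p_s=l$. This bounds $L$.

The last rung of level $l-1$, or $Y(r)=0$ if $l=r+1$, shows that $Y(l-1)\le ah_s$. With \eqref{eq:Y} we obtain
\begin{equation}\label{eq:order}
Y(l-1)\le ah_s,\qquad 0\le u_s\le y_{l-1}\le q_s\le y_l,\qquad l-1\le p_s\le l.
\end{equation}
Within a level $u_s$ is nonincreasing, so $q_s$, $p_s$ and $\lambda_s$ are nondecreasing. By \eqref{eq:order}, $q_s$ and $p_s$ are also nondecreasing across levels, and $\ell_s=\lfloor p_{s-1}\rfloor+1$. So we have a ladder.

\smallskip
(i) We have seen that $G_{s-1}<G_s$. The other inequality is equivalent to
\[
\min(\varepsilon e_l,\ e_l-h_{s-1})\le\lambda_s-h_{s-1}.
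\]
If $u_s=0$, this holds because $\lambda_s=e_l$. If $u_s>0$, then $q_s\ge y_l-u_s$, \eqref{eq:a} and \eqref{eq:Y} give
\[
\lambda_s\ge e_l-(2-\gamma)u_s\ge e_l-\frac{u_s}a=e_l-\frac{Y(l)}a+h_s\ge\varepsilon e_l+h_{s-1}.
\]

(ii) We first show that $U_0\le Y$. Rung $0$ is one of the offers defining $Y$. For any other rung,
\[
q_s(w-p_s)=u_s+q_s(w-l).
\]
If $q_s=y_{l-1}$, this is at most $y_{l-1}(w-l+1)\le Y(w)$. If $q_s=y_l-u_s$, it is at most $0$ for $w<l$, equals $u_s\le Y(l)$ for $w=l$, and is at most $y_l(w-l)$ for $w\ge l+1$. Thus $U_0\le Y$.

Since $c\,ah_s=\pi G_s$, it remains to show that $Y(w)\le ah_s+U_s(w)$. For $w<l$ this follows from \eqref{eq:order}. Let $w\ge l$. For $j\ge l$, the last rung of level $j$ has index at least $s$, so $y_j(w-j)^+\le U_s(w)$. For $r\le j<l$, we have $y_j\le q_s$, and so
\[
y_j(w-j)\le Y(l)+q_s(w-l)\le ah_s+u_s+q_s(w-l)\le ah_s+U_s(w).
\]

(iii) We must show that $q_sp_s\ge y_rh_s$. If $l\ge2$, then $p_s\ge1>h_s$ and $q_s\ge y_r$. If $l=1$, then $r=0$ and $Y(1)=y_0$, so
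\[
q_sp_s=q_s-u_s\ge\min(y_0,\ ah_s)\ge y_0h_s.\qedhere
\]
\end{proof}

In the next two lemmas we run the burning ladder auction on this ladder. Condition (a) of Lemma \ref{lem:crit} holds by the definition of $U_s$. For $i\le B$ and $1\le l\le m$, an honest miner's block contains at least $i$ bids of amount at least $l$ exactly when at least $i$ such bids are submitted. So the state of that block is determined by the submitted bids.

\begin{lemma}[UIC]\label{lem:UIC}
The auction is UIC at every profile, and satisfies condition (b) of Lemma \ref{lem:crit}.
\end{lemma}

\begin{proof}
Fix a user of value $w$, and let $s$ be the state when the user is truthful. A truthful bid has utility in $[0,U_s(w)]$. Any rung $t$ with $\ell_t>w$ has $p_t\ge w$, so an eligible truthful bid earns exactly $U_s(w)$.

Suppose that $U_s(w)>0$, so that $w>p_s$.
\begin{itemize}[itemsep=3pt]
\item If $s<L$, then $w\ge\ell_{s+1}$, and at most $K+s<B$ bids reach $\ell_{s+1}$. So the bid is included, is among the top $K+s$, and is eligible.
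\item If $s=L$, then $w>m$, and the bid is eligible whenever it is included. It has the highest priority for inclusion, so no deviation by the user makes inclusion more likely. At an admissible profile fewer than $B$ bids exceed $m$, and inclusion is certain.
\end{itemize}
This proves (b).

Now let the user deviate, and let $s'$ be the new state. Fake bids have nonpositive utility. If $s'\ge s$, the real bid earns at most $U_s(w)$ when included and at most $0$ otherwise. By the two cases above, the deviation does not help.

If $s'<s$, the other users submit at least $K+s-1\ge K+s'$ bids of at least $\ell_s$, so $b_{K+s'}\ge\ell_s$. The user's real bid, if submitted, is below $\ell_s$, since otherwise the state would be at least $s$. So it is not eligible, and the user earns at most $0$.
\end{proof}

\begin{lemma}[MIC and $c$-SCP]\label{lem:SCP}
The auction is MIC at every profile and $c$-SCP at every admissible profile.
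\end{lemma}

\begin{proof}
By Lemmas \ref{lem:ladder} and \ref{lem:UIC}, only condition (c) of Lemma \ref{lem:crit} remains. Let a deviation raise the state from $s$ to $s'>s$. At most $K+s$ users have value at least $\ell_{s+1}$. The top $K+s'$ bids of the new block are eligible, and have amounts at least $\ell_{s'}\ge\ell_{s+1}$. So at least $s'-s$ of them have true value at most $\ell_{s+1}-1$, and these are overbids or fake bids.

Take one such bid, with amount $b$, true value $w$ and assigned rung $t'\ge s'$. Take any $t\in\{s+1,\dots,s'\}$. Since $w\le\ell_t-1$ and $b-w\ge1$, the bid loses
\[
q_{t'}(p_{t'}-w)+\gamma(1-q_{t'})(b-w)\ \ge\ q_{t'}(p_{t'}-\ell_t+1)+\gamma(1-q_{t'}).
\]
If $\ell_{t'}=\ell_t$, the right side equals $\lambda_{t'}\ge\lambda_t$. If $\ell_{t'}>\ell_t$, then $p_{t'}\ge\ell_t$, and the right side is at least $\gamma+(1-\gamma)q_{t'}\ge\lambda_t$. Matching $s'-s$ such bids with the indices $t=s+1,\dots,s'$ proves (c).
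\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $\varepsilon=B^{-1/2}$. For large $B$ the construction applies, and $L=O(\sqrt B)$. By \eqref{eq:yx}, we also have $Ky_r\ge2/(1-\pi)$ for large $B$.

We first check that the payments cover the revenue. In state $0$ the revenue is zero. In a state $s\ge1$, at least $\lfloor Kq_s\rfloor\ge Kq_s/2$ bids are confirmed, and each pays at least $p_s$. By Lemma \ref{lem:ladder}(iii), they pay at least $K(1-\pi)y_rG_s/2\ge G_s$ in total. No bid pays more than its amount, since $p_t\le\ell_t$. So the auction is a valid mechanism. It is incentive compatible by Lemmas \ref{lem:UIC} and \ref{lem:SCP}.

Let $v\in\mathcal V_j$ with $j\ge r$. Then $b_B\ge j$, so the state is at least the index of the last rung of level $j$. The top $K$ bids are eligible, and each is confirmed with probability at least $y_j$. By \eqref{eq:yx},
\[
\rho_j\ge\frac KB\,y_j\ge\Big(1-\frac LB\Big)(1-\varepsilon)^mx_j\ge x_j-\frac C{\sqrt B}.
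\]

Finally, let $r=1$. At an admissible profile the block holds the $B$ highest bids. Every positive bid among the top $K$ is eligible, and is confirmed with probability at least $y_1$. The expected value confirmed is thus at least
\[
y_1(v_1+\dots+v_K)\ge y_1\frac KB(v_1+\dots+v_B),
\]
which gives the bound on $\omega$.
\end{proof}

\section{Conclusions}\label{sc5}

Under the long-run utility of Tang and Yao, continuous bids and unbounded demand each rule out every nontrivial incentive compatible mechanism. With a grid and bounded demand, the recursion \eqref{eq:x} and the tick condition \eqref{eq:feas} bound the confirmation rate of every such mechanism. The burning ladder auction attains these bounds in the limit of large blocks when $\pi\le c/(c+2-\gamma)$. For every share and block size, under the tick condition of Tang and Yao, the geometric auction has a larger threshold than $\texttt{BSP}(\theta)$.

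Three questions remain. The first is the exact optimum for $\pi>c/(c+2-\gamma)$, where our proof of Lemma \ref{lem:ladder}(i) does not apply. The second is the optimum for a given finite $B$, in particular when $B$ is small compared with $m$. The third concerns the model. The two jumps in \eqref{eq:Um} come from an infinite horizon, and it would be useful to know how the optimal rates change for a miner with a long but finite one.

\end{document}
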